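\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,fullpage,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Few Costs Are Hard:\\ Minimax Rates for Agnostic Classification at All Costs Simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax lower bounds for cost-sensitive classification build a new hard distribution for each cost $c$. We ask how hard a single distribution can be across all costs, and answer up to absolute constants, with no assumption on the distribution. For any class of VC dimension $V$ we construct one score whose thresholds have regret $O(\sqrt{c(1-c)V/n})$ uniformly in $c$, and regret $O((V/n)^{2/3})$ on average over $c$. For halfspaces and similar classes, this score is minimax optimal for every measure on the costs at once. For $1/2<\beta<2/3$, the costs at which a fixed distribution can force regret $n^{-\beta}$ have Hausdorff dimension at most $(2\beta-1)/(1-\beta)$, and this is sharp. The average regret of a nontrivial VC class is nearly $1/n$ if its Littlestone dimension is finite, and of order $n^{-2/3}$ otherwise.
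\end{abstract}

\section{Introduction}

In cost-sensitive classification a false positive costs $c$ and a false negative costs $\bar c=1-c$. Kamalaruban and Williamson \cite{KW} asked how $c$ influences the hardness of this problem. Extending \cite{MN}, they proved a minimax lower bound which, without a margin, has order $(c\wedge\bar c)^{3/2}\sqrt{V/n}$ for $n$ examples and a class of VC dimension $V$.

Their hard distributions have label probabilities $c\pm h$, so they are designed for the cost at which they are tested. In practice one data set serves many costs, which are often chosen after training \cite{PF}. This paper determines how much regret one distribution can force on the whole range of costs. The distribution is arbitrary: we assume no margin condition, and the Bayes classifier need not belong to the class.

\paragraph{Regret Profiles}
Our main result (Theorems~\ref{upper} and~\ref{lower}) describes, up to absolute constants, which functions of $c$ can be forced as regret. It has the following consequences.
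\begin{itemize}
\item One learner, which is told nothing about the costs, is minimax optimal for every measure on them (Theorem~\ref{measure}).
\item At a single cost the minimax regret is of order $\min\{c\bar c,\sqrt{c\bar cV/n}\}$. The $L_q$ norm of the regret over costs is of order $(V/n)^{2/3}$ for $q\le3$ and $(V/n)^{(q+1)/(2q)}$ for $q\ge3$ (Corollary~\ref{rates}).
\item For a fixed distribution, the classical rate $n^{-1/2}$ is met only on a set of costs of Hausdorff dimension zero. We find the exact dimension for every rate between $n^{-1/2}$ and $n^{-2/3}$ (Theorem~\ref{dimension}).
\end{itemize}
We also classify all function classes by their average regret (Theorem~\ref{classes}).

Fast rates are usually derived from a margin condition \cite{Tsy04,MN,HWX}. If the class contains the Bayes classifier at every cost, it is not surprising that most costs are easy, because the label probability cannot concentrate near all of them. In the agnostic setting that argument gives nothing, and a learner confined to the class can suffer regret $n^{-1/2}$ at every cost. Improper learning is known to help in related settings \cite{BZ}. At the fixed cost $1/2$, however, no rate faster than $n^{-1/2}$ can be guaranteed for thresholds on the line, even with distribution-dependent constants \cite{HM}.

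The closest work is on omniprediction \cite{GKRSW}, where one score must do well under many losses. For all bounded proper losses, the rate $\sqrt{V/n}$ is known up to logarithmic factors \cite{OKK,GT}; see also \cite{NR}. The exponent $2/3$ is known, with logarithmic factors, for smooth or mixable proper losses \cite{LSS,Oko,LLR}. In particular, \cite{LLR} obtains it for all mixable losses at once, and \cite{Ucal} obtains near-optimal regret for every proper loss against constant forecasts. Bounds that improve with class imbalance appear in \cite{APS}. To our knowledge, the characterization up to absolute constants for every cost measure, the dimension theorem and the classification of classes are new.

Several tools are borrowed. We use defensive forecasting \cite{VTS}, with second-order tests as in \cite{Oko,LLR}, and the arcsine grid of \cite{KKM,LSS}. Removing a logarithm by passing to ever smaller regions is in the spirit of \cite{HWX}, where the Bayes classifier lies in the class. The new ingredients are a way to separate two nearby costs agnostically (Proposition~\ref{split}) and an adaptive bisection of the cost range with overlapping intervals.

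Section~\ref{prelim} sets up the problem, Section~\ref{main} presents the learner and the results, and Section~\ref{conc} lists open problems. All proofs are in Appendix~\ref{proofs}. Appendix~\ref{vc} collects the facts on VC classes that we use.

\section{Preliminaries and Background}\label{prelim}

\subsection{Notation}
For a number or function $t$ we write $\bar t=1-t$ and $t^+=\max(t,0)$. The indicator of a statement is $\ind{\cdot}$. The letters $C$ and $\kappa$ denote large and small positive absolute constants, which may change from line to line, and $\asymp$ means equality up to such constants. The class $\F\subseteq\{0,1\}^\X$ has VC dimension $V\ge1$ and satisfies the usual measurability conditions. Unless stated otherwise, $V\le n$ and
\[
a:=V/n .
\]

\subsection{Cost-sensitive Binary Classification}
Let $P$ be any distribution of $(X,Y)\in\X\times\{0,1\}$, and let $\eta(x)=P(Y=1\mid X=x)$. A \emph{learner} receives $n$ independent examples and returns a possibly randomized classifier $\hat f_c$ for each $c\in(0,1)$. We write $P[\cdot]$ for expectation over a test example and the classifier's randomization, and $\E$ for expectation over training.

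The risk of $f$ at cost $c$ is $R_c(f)=P[\bar cY\bar f(X)+c\bar Yf(X)]$, and the \emph{regret} is
\begin{equation}\label{regret}
\Delta_c:=R_c(\hat f_c)-\inf_{f\in\F}R_c(f)=\sup_{f\in\F}P\big[(Y-c)(f-\hat f_c)\big].
\end{equation}
It can be negative. We bound $\Delta_c^+$, so gains at one cost never offset losses at another.

Our lower bounds hold for all learners. Our own learner returns a single \emph{score}, that is, a Markov kernel that draws $\hat p\in[0,1]$ given $X$, and sets $\hat f_c=\ind{\hat p\ge c}$. We call $P$ \emph{well specified} if for every $c$ the Bayes classifier $\ind{\eta\ge c}$ agrees almost surely with a member of $\F$. In that case
\begin{equation}\label{well}
\Delta_c=P\big[\,|\eta-c|\cdot|\hat f_c-\ind{\eta\ge c}|\,\big]\ge0 .
\end{equation}

The upper bounds also cover example-dependent gains $Y\in[0,1]$ with an action of cost $c$, as in \cite{ZE}. Since \eqref{regret} is affine in $Y$, one may replace each training label by a Bernoulli variable with that mean.

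\subsection{Cost Measures and Proper Losses}
A \emph{cost measure} is a $\sigma$-finite measure $\gamma$ on $(0,1)$. Its minimax regret is
\[
\mathcal M_n(\F,\gamma):=\inf_{\text{learner}}\ \sup_P\ \E\int\Delta_c^+\,d\gamma(c).
\]
Under mild regularity, every proper loss has the form
$\ell_\gamma(p,y)=\int(\bar cy\ind{p<c}+c\bar y\ind{p\ge c})\,d\gamma(c)$ \cite{Sch,RW}. Bounded losses have finite $\gamma$, and the log loss has $d\gamma=dc/(c\bar c)$. If all superlevel sets of a predictor $g$ belong to $\F$, then
\begin{equation}\label{proper}
P[\ell_\gamma(\hat p,Y)]\le P[\ell_\gamma(g(X),Y)]+\int\Delta_c^+\,d\gamma .
\end{equation}

\subsection{Regret Profiles}
Put $\sigma_c=\sqrt{c\bar c}$. The \emph{angle} of $c$ is the number $\theta_c\in[0,1]$ with $c=\sin^2(\pi\theta_c/2)$. With $\delta(\theta)=\theta\wedge\bar\theta$, we have
\begin{equation}\label{angle}
\delta(\theta_c)\le\sigma_c\le\tfrac\pi2\delta(\theta_c),\qquad dc=\pi\sigma_c\,d\theta,\qquad |c-c'|\ge\sigma_c|\theta_c-\theta_{c'}|.
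\end{equation}
The last bound follows from $\sin^2x-\sin^2x'=\sin(x+x')\sin(x-x')$ and concavity of the sine.

\begin{definition}
A \emph{width function} is a $1$-Lipschitz map $w:[0,1]\to(0,\infty)$. Its \emph{budget} and its \emph{profile} are
\[
\Lambda(w):=1+a\int_0^1\frac{d\theta}{w(\theta)^3},\qquad
\rho_w(c):=\Big(\sigma_c\wedge\frac{\sigma_c^2}{\sqrt a}\Big)\,\frac{a}{w(\theta_c)} .
\]
\end{definition}

Informally, on a region of mass $a/w^2$ the label probabilities can be located only to within an angle $w$. Such a region causes regret $\sigma_ca/w$ on an interval of angles of length $w$. The budget counts the total mass needed.

We use two elementary facts.
\begin{itemize}
\item[(W1)] Replacing $w$ by $w\wedge(\sqrt a+\delta)$ does not decrease $\rho_w$ and adds at most $1$ to $\Lambda(w)$.
\item[(W2)] If $Q$ is an interval and $w_0=\min_Qw\le|Q|$, then $\int_Qw^{-3}\ge\int_0^{w_0/2}(w_0+t)^{-3}dt\ge w_0^{-2}/4$.
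\end{itemize}

\section{Hardness Across All Costs}\label{main}

We begin with an auxiliary problem that involves only two costs.

\subsection{Separating Two Costs}
The first lemma is a second-order form of defensive forecasting.

\begin{lemma}\label{forecast}
Let $\mathcal B$ be a finite family of tests $b:\X\times[0,1]\to[-\frac18,\frac18]$, continuous in the second argument, with weights $\pi_b>0$ of sum at most $1$. From $N$ examples one can construct a score $\hat p$ such that, for each $z\ge0$, with probability at least $1-e^{-z}$, all $b\in\mathcal B$ satisfy
\[
P[b(X,\hat p)(Y-\hat p)]\le 8P[b(X,\hat p)^2\hat p(1-\hat p)]+\frac{2\log(1/\pi_b)+z}{N}.
\]
\end{lemma}

Now fix costs $l<r$ and a weight function $u:\X\to[0,1]$. We want to divide $u$ into a lower part $u\bar q$ and an upper part $uq$. No member of $\F$ should gain by predicting $1$ on the lower part at cost $r$, or by predicting $0$ on the upper part at cost $l$. The \emph{error} of $q:\X\to[0,1]$ is
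\[
\varepsilon:=\sup_{f\in\F\cup\{0,1\}}\max\big\{P[(Y-r)u\bar qf],\ P[(l-Y)uq\bar f]\big\}\ \ge0,
\]
where $0$ and $1$ are the constant functions.

\begin{proposition}\label{split}
Let $0<l<r<1$, $\nu=r\bar l$, $m=P[u]$ and $M=P[u\,(r\bar Y+\bar lY)]$. From $2N$ examples one can construct $q$ such that, for each $z\ge0$, with probability at least $1-Ce^{-z}$,
\[
\varepsilon\le\frac{CV}{N}\left\{\frac{\nu}{r-l}\left(\log\Big(e+\frac{Nm(r-l)^2}{V\nu}\Big)+z\right)+\log\Big(e+\frac{NM}{V}\Big)\right\}.
\]
\end{proposition}

The first logarithm is bounded when the gap $r-l$ is at the limit of what a region of mass $m$ can resolve. This is why no logarithm survives in the final bound.

\subsection{The Learner and Its Regret}
A \emph{node} is an interval of angles $v=2^{-k}(i,i+2]$ or $v=2^{-k}(i,i+3]$ inside $(0,1]$, with integers $i\ge0$ and $k\ge1$. The root is $(0,1]$. Each node has two overlapping children, a left one $v^-$ and a right one $v^+$:
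\begin{align*}
2^{-k}(i,i+2]&\ \longrightarrow\ 2^{-k-1}(2i,2i+3],\quad 2^{-k-1}(2i+1,2i+4],\\
2^{-k}(i,i+3]&\ \longrightarrow\ 2^{-k}(i,i+2],\quad 2^{-k}(i+1,i+3].
\end{align*}
A node is a \emph{boundary node} if it has $0$ or $1$ as an endpoint, and \emph{interior} otherwise.

The learner maintains weights $u_v:\X\to[0,1]$ with $\sum_vu_v=1$, initially all on the root. To \emph{split} $v$ is to compute $q$ by Proposition~\ref{split}, with $u=u_v$ and with $l,r$ the costs at the endpoints of $v^-\cap v^+$. Put
\[
J=1+\lceil\log_{9/8}(1/a)\rceil,\qquad n_j=\lfloor n/(5j^2)\rfloor,\qquad\tau_j=j^{52}.
\]
If $\tau_J>1/a$ or $J=1$, the learner outputs $\hat p=1/2$. Otherwise it runs rounds $j=J,J-1,\dots,1$. Each round has three fresh batches of $n_j$ examples, which are shared by all nodes.
\begin{enumerate}
\item In round $j\ge2$, let $\hat m_v$ be the mean of $u_v$ on the first batch. Using the other two batches, split simultaneously all $v$ with $\hat m_v|v|^2\ge a\tau_j$. Each such node passes the weight $u_v\bar q$ to $v^-$ and the weight $u_vq$ to $v^+$.
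\item In round $1$, split every interior node that holds weight. The part $u_v\bar q$ receives as its score the cost at the left endpoint of $v$, and $u_vq$ receives the cost at the right endpoint. Weight on a boundary node receives the cost at the endpoint other than $0$ and $1$.
\end{enumerate}
Thus a test point follows a random path of nested nodes, and its score lies in the closure of each.

\begin{theorem}\label{upper}
For every class $\F$ of VC dimension $V$ and every distribution $P$, there is a width function $w$, depending on $P$ and on the training run, such that this learner satisfies
\[
\Delta_c\le C\rho_w(c)\quad\text{for all }c\in(0,1),\qquad\text{and}\qquad\E\Lambda(w)\le C .
\]
\end{theorem}

\subsection{Minimax Lower Bounds}
\begin{definition}
Points $x_{i,k}$, with $i\le d$ and $k\le K$, form a \emph{$(d,K)$-staircase} if for every $k$ and $b\in\{0,1\}^d$ some $f\in\F$ has $f(x_{i,k})=b_i$ for all $i$, vanishes on all levels below $k$, and equals $1$ on all levels above $k$. The class is \emph{tall} if, for some $d\ge V/3$, it has $(d,K)$-staircases for every $K$.
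\end{definition}

A $(d,1)$-staircase is a shattered set. Thresholds on the line are tall. So are halfspaces in any dimension: in $\mathbb R^{2d}$, homogeneous halfspaces have the staircase $x_{i,k}=e_i+ke_{d+i}$. The next proposition runs the Assouad construction of \cite{MN,KW} at many costs at once.

\begin{proposition}\label{assouad}
Let $0\le\alpha_1\le\beta_1\le\alpha_2\le\dots\le\beta_K\le1$. Let $m_k\ge0$ satisfy $\sum_km_k=1$ and $m_k(\beta_k-\alpha_k)^2\le d/(4n)$. If $\F$ has a $(d,K)$-staircase, there is a prior on well-specified distributions under which every learner satisfies
\[
\E\Delta_c\ge\tfrac1{10}\,m_k\,\sigma_c\min(\theta_c-\alpha_k,\ \beta_k-\theta_c)\qquad\text{whenever }\theta_c\in[\alpha_k,\beta_k].
\]
Here $\E$ includes the average over the prior.
\end{proposition}

\begin{theorem}\label{lower}
Let $\F$ be tall and let $w$ be any width function. There is a prior on well-specified distributions under which every learner satisfies
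\[
\E\Delta_c\ge\kappa\,\rho_w(c)/\Lambda(w)\qquad\text{for all }c\in(0,1).
\]
\end{theorem}

\subsection{Minimax Rates}
Theorems~\ref{upper} and~\ref{lower} determine the minimax regret for every cost measure. Define
\[
\Psi(\gamma):=\sup_w\frac{1}{\Lambda(w)}\int\rho_w\,d\gamma .
\]

\begin{theorem}\label{measure}
For every $\F$ of VC dimension $V$ and every $P$, the learner of Theorem~\ref{upper} satisfies
\[
\E\ \sup_{\gamma:\,0<\Psi(\gamma)<\infty}\ \frac{\int\Delta_c^+\,d\gamma}{\Psi(\gamma)}\le C .
\]
If $\F$ is tall, then $\mathcal M_n(\F,\gamma)\asymp\Psi(\gamma)$ for every cost measure $\gamma$.
\end{theorem}

So for tall classes, knowing $\gamma$ in advance and knowing that $P$ is well specified are together worth at most a constant factor.

\begin{corollary}\label{rates}
The same learner has the following guarantees for every $P$.
\begin{enumerate}
\item[(i)] $\E\sup_c\Delta_c^+/\min\{c\bar c,\sqrt{c\bar cV/n}\}\le C$. For every class of VC dimension $V$ and every $c$, the minimax regret at $c$ is of order $\min\{c\bar c,\sqrt{c\bar cV/n}\}$.
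\item[(ii)] For $1\le q\le\infty$,
\[
\E\,\big\|\Delta_c^+/\sigma_c\big\|_{L_q(d\theta)}\le C\,(V/n)^{\min\{\frac23,\ \frac12+\frac1{2q}\}},
\]
and for tall classes no learner improves this by more than a constant factor.
\item[(iii)] Against all predictors with superlevel sets in $\F$, the expected worst excess loss over all $\ell_\gamma$ of total mass at most $1$ is at most $C\sqrt{V/n}$. The expected excess square loss and log loss are at most $C(V/n)^{2/3}$.
\end{enumerate}
\end{corollary}

For $c\bar c\ge V/n$, the lower bound in (i) exceeds the zero-margin bound of \cite{KW} by a factor of order $1/(c\wedge\bar c)$.

The rate $n^{-2/3}$ requires leaving the class. Let $\F$ consist of the indicators of two equally likely points, with label probabilities $\frac12\pm\frac1{4\sqrt n}$ in unknown order. The two risks differ by $\frac1{4\sqrt n}$ at every cost, and the order cannot be identified reliably. So a learner confined to $\F$ has average regret at least $\kappa n^{-1/2}$.

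Next we fix $P$ and let $n$ grow. For a sequence of learners, define the set of \emph{hard costs}
\[
E_\beta(P):=\Big\{c:\ \limsup_{n\to\infty}n^\beta\,\E\Delta_c^+>0\Big\}.
\]

\begin{theorem}\label{dimension}
Let $\F$ be a VC class, and run the learner of Theorem~\ref{upper} on the first $2^{\lfloor\log_2n\rfloor}$ examples. For every $P$, we have $\E\Delta_c^+=O(n^{-2/3}\sqrt{\log n})$ for Lebesgue-almost every $c$, and
\[
\dim_{\mathrm H}E_\beta(P)\le\frac{2\beta-1}{1-\beta}\qquad\text{for all }\beta\in[\tfrac12,\tfrac23).
\]
Conversely, let $\F$ be the thresholds on $[0,1)$. For every sequence of learners and every $\beta\in(\frac12,\frac23)$, some well-specified $P$ has $\dim_{\mathrm H}E_\beta(P)\ge(2\beta-1)/(1-\beta)$.
\end{theorem}

Finally we consider arbitrary classes. Let $T$ be the threshold dimension of $\F$ (Appendix~\ref{vc}), which is finite exactly when the Littlestone dimension is finite.

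\begin{theorem}\label{classes}
Let $|\F|\ge2$ and $n\ge2$, and let $\mathcal M_n=\mathcal M_n(\F,dc)$.
\begin{enumerate}
\item[(i)] If $T<\infty$, then $\kappa/n\le\mathcal M_n\le CT^3V(\log n)^3/n$.
\item[(ii)] If $T=\infty$ and $V<\infty$, then $\kappa n^{-2/3}\le\mathcal M_n\le C(V/n)^{2/3}$.
\item[(iii)] If $V=\infty$, then $\mathcal M_n\ge\kappa$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{conc}

A distribution has only a unit of mass with which to make costs hard, and misspecification gives it no extra power. This yields the minimax regret for every cost measure, attained by a single score. Our learner is randomized and not computationally efficient, and we have not tried to optimize its constants. Three questions remain.
\begin{enumerate}
\item Is there an analogue of Theorem~\ref{measure} for multi-class cost matrices?
\item Can the same guarantee be obtained with polynomially many calls to an empirical risk minimizer?
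\item What is the correct power of the logarithm in Theorem~\ref{classes}(i)?
\end{enumerate}

\appendix
\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{forecast}]
For $b\in\mathcal B$ let $g_b=2b/(1+\sqrt{1-8b(1-2p)})$. This function is continuous in $p$, satisfies $|g_b|\le2|b|\le\frac14$, and solves $g_b-2(1-2p)g_b^2=b$. For binary $y$ we have $(y-p)^2=p\bar p+(1-2p)(y-p)$. Hence $\zeta_b=g_b(x,p)(y-p)$ satisfies
\begin{equation}\label{zeta}
\zeta_b-2\zeta_b^2=b(y-p)-2g_b^2p\bar p\ge b(y-p)-8b^2p\bar p .
\end{equation}

We define functions $p_t:\X\to[0,1]$ recursively. Let $\zeta_{b,t}$ be $\zeta_b$ evaluated at $(X_t,p_t(X_t),Y_t)$, and let $G_t(b)=\prod_{i\le t}(1+\zeta_{b,i})$. Let $p_t(x)$ be the smallest zero of the continuous function
\[
p\mapsto\sum_b\pi_bG_{t-1}(b)g_b(x,p).
\]
If it has no zero, take $p_t(x)=1$ when it is positive and $p_t(x)=0$ when it is negative. In each case $\sum_b\pi_bG_t(b)$ does not increase with $t$. So $G_N(b)\le1/\pi_b$.

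Let $\mu_{b,t}$ be the conditional mean of $\zeta_{b,t}-2\zeta_{b,t}^2$ given the first $t-1$ examples. Since $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$ for $|\zeta|\le\frac12$, the variable $\exp(\sum_t\mu_{b,t})/G_N(b)$ has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-e^{-z}$ every $b$ satisfies $\sum_t\mu_{b,t}\le2\log(1/\pi_b)+z$. Let $\hat p=p_t(X)$ with $t$ uniform on $\{1,\dots,N\}$, and apply \eqref{zeta}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{split}]
Adding the two constant functions to $\F$ raises its VC dimension to at most $3V$, so we may assume that it contains them. Put $h=(r-l)/3$ and $\omega(y)=r\bar y+\bar ly$. Then $r-l\le\nu\le\omega(y)$.

Let $\phi$ be the continuous function equal to $0$ on $[0,l+h]$, equal to $1$ on $[r-h,1]$, and affine in between. Let $\psi(p)=\phi(p)(l+h)/p$, with $\psi(0)=0$. Since $\psi\le\phi$, and $\phi(p)>0$ only for $p>l+h$, we have for $y\in\{0,1\}$
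\begin{equation}\label{psi}
(l-y)\phi(p)\le\psi(p)(p-y)-h\phi(p),\qquad\psi(p)^2p\bar p\le\nu\phi(p),\qquad|\psi(p)(p-y)|\le\omega(y).
\end{equation}

\textbf{Nets.} Let $\lambda_k=2^kh/(8\nu)$, so that $\lambda_0\le1/24$. Let $K$ be the largest index with $\lambda_K\le\frac18$. Define the increasing sequence
\[
\omega_k=\lambda_k^2\nu\,u(x)\quad(0\le k\le K),\qquad\omega_{K+1}=\omega(y)u(x).
\]
Attach independent uniform variables $\xi_i\in[0,1]$ to the first $N$ examples, and let $S_k=\{X_i:\xi_i\le\omega_k(X_i,Y_i)\}$. These sets are nested. Choose one member of $\F$ for each of its $N_k$ restrictions to $S_k$, and let $f_k$ be the chosen member that agrees with $f$ on $S_k$. Then $f_k$ determines $f_{k-1}$, and the two agree on $S_{k-1}$.

Put $H_k=V\log(e+NP[\omega_k]/V)+k+z$. By Lemma~\ref{net} and a union bound, with probability at least $1-Ce^{-z}$, for all $k$,
\begin{equation}\label{nets}
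\log N_k\le CH_k,\qquad P[\omega_k|f-g|]\le CH_k/N\quad\text{whenever }f=g\text{ on }S_k .
\end{equation}

\textbf{Tests.} Apply Lemma~\ref{forecast} to the other $N$ examples. The tests of level $0$ are $-\lambda_0\psi u\bar f_0$, and those of level $k\in\{1,\dots,K+1\}$ are $-\lambda_{k-1}\psi u(f_{k-1}-f_k)$. Include also their mirror images, built in the same way from $\bar\phi(p)(\bar r+h)/\bar p$ in place of $\psi(p)$, from $f$ in place of $\bar f$, and with the opposite sign. Give each test of level $k$ the weight $2^{-k-2}/N_k$. Let $q(x)$ be the mean of $\phi(\hat p)$ given $X=x$.

Write $D=\psi(\hat p)(\hat p-Y)u$. By Lemma~\ref{forecast}, \eqref{psi} and \eqref{nets}, with probability at least $1-Ce^{-z}$ every $f\in\F$ satisfies
\begin{align*}
P[D\bar f_0]&\le hP[uq\bar f_0]+\frac{CH_0}{N\lambda_0}\le hP[uq\bar f]+\frac{CH_0}{N\lambda_0},\\
P[D(f_{k-1}-f_k)]&\le8\lambda_{k-1}\nu P[u|f_{k-1}-f_k|]+\frac{CH_k}{N\lambda_{k-1}}\le\frac{CH_k}{N\lambda_{k-1}},\\
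P[D(f_{K+1}-f)]&\le P[\omega_{K+1}|f_{K+1}-f|]\le\frac{CH_{K+1}}{N}.
\end{align*}
In the first line we used $h=8\lambda_0\nu$, which gives $hP[u|f-f_0|]=8P[\omega_0|f-f_0|]/\lambda_0$.

The left sides, with $k=1,\dots,K+1$, add up to $P[D\bar f]$. We have $H_k\le H_0+CVk$ for $k\le K$, and $\lambda_K>1/16$. So the first inequality in \eqref{psi} gives
\[
P[(l-Y)uq\bar f]\le P[D\bar f]-hP[uq\bar f]\le\frac CN\Big(\frac{H_0}{\lambda_0}+H_{K+1}\Big).
\]
Since $K+1\le1/\lambda_0$, this is the required bound. The substitution $(y,p,l,r,\phi,f)\mapsto(\bar y,\bar p,\bar r,\bar l,\bar\phi,\bar f)$ preserves $\nu$ and $\omega$, so the mirror tests give the same bound for $P[(Y-r)u\bar qf]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
If the learner outputs $\hat p=1/2$, then $a\ge\kappa$ and $\Delta_c\le c\wedge\bar c$, so $w\equiv1$ works. Otherwise the root is split in round $J$, and $a_j:=V/n_j$ satisfies $a\le a_j\le10j^2a$. At most $3\sum_jn_j\le n$ examples are used.

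Let $\sigma_v$ be the value of $\sigma$ at the midpoint of $v$, so $\sigma_v\ge|v|/2$. The overlap $v^-\cap v^+$ has length between $|v|/3$ and $|v|/2$, and is at distance at least $|v|/4$ from both ends of $v$. By \eqref{angle}, its costs $l,r$ satisfy
\[
\sigma_l^2\asymp\sigma_r^2\asymp r\bar l\asymp\sigma_v^2,\qquad r-l\asymp\sigma_v|v| .
\]
If $v$ is interior, then also $\sigma_c\asymp\sigma_v$ for all $\theta_c\in v$.

Let $m_{v,j}$, $M_{v,j}$ and $\varepsilon_{v,j}$ be the quantities of Proposition~\ref{split} for node $v$ in round $j$. Define
\[
t_{v,j}=\frac{m_{v,j}|v|^2}{a},\qquad Z_{v,j}=\frac{\varepsilon_{v,j}|v|}{j^2a\sigma_v}.
\]
Condition on the earlier rounds and on the first batch of round $j$. With probability at least $1-Ce^{-z}$,
\begin{equation}\label{eps}
\varepsilon_{v,j}\le Ca_j\left\{\frac{\sigma_v}{|v|}\Big(\log\big(e+m_{v,j}|v|^2/a_j\big)+z\Big)+\log(e+M_{v,j}/a_j)\right\}.
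\end{equation}
Integrating the tail, the conditional mean of $(1+Z_{v,j})^6$ is at most
\begin{equation}\label{moment}
C\log^6(e+t_{v,j})+C(|v|/\sigma_v)^6\log^6(e+M_{v,j}/a).
\end{equation}

Call $(v,j)$ a \emph{record} if $j\ge2$ and $v$ is split in round $j$, or if $j=1$ and $v$ holds weight at the start of round $1$. Put
\[
A_{v,j}=j^4(1+Z_{v,j})\quad(j\ge2),\qquad A_{v,1}=1+t_{v,1}+Z_{v,1},
\]
with $Z_{v,1}=0$ for boundary nodes. Since $\hat m_v\le1$, a node split in round $j\ge2$ has $|v|^2\ge a\tau_j$. Hence every record has $|v|\ge\frac23\sqrt{a\tau_j}$.

\textbf{Step 1: decomposition of the regret.} Fix $c$ and $f\in\F$, and let $\theta=\theta_c$. Consider the path of a test point. Either it moves, at exactly one split, from a node containing $\theta$ to a node that does not, or it enters round $1$ at a node containing $\theta$. We divide $P[(Y-c)(f-\hat f_c)]$ accordingly.

Suppose $\theta\in v\setminus v^-$, so that $c>r$. The weight $u_v\bar q$ is then classified as $0$. The function $c\mapsto(y-c)/\sigma_c$ is decreasing for both values of $y$. So this weight contributes
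\[
P[(Y-c)u_v\bar qf]\le(\sigma_c/\sigma_r)\,\varepsilon_{v,j}\le C\sigma_c\,aj^2Z_{v,j}/|v| .
\]
If $\theta\in v\setminus v^+$, then $c\le l$, the weight $u_vq$ is classified as $1$, and the same bound holds.

In round $1$, an interior node $v\ni\theta$ contributes
\[
P[(Y-c)u_v\bar qf]+P[(c-Y)u_vq\bar f]\le2\varepsilon_{v,1}+C\sigma_v|v|m_{v,1}\le C\sigma_c\,aA_{v,1}/|v| .
\]
A left boundary node containing $\theta$ has length at most $3/4$ and is classified as $1$. It contributes at most $c\,m_{v,1}\le C\sigma_c|v|m_{v,1}=C\sigma_cat_{v,1}/|v|$. Right boundary nodes are symmetric. Therefore
\begin{equation}\label{decomp}
\Delta_c\le C\sigma_ca\sum_{j\ge1}j^{-2}\sum_{v\ni\theta:\ (v,j)\text{ a record}}\frac{A_{v,j}}{|v|}.
\end{equation}

\textbf{Step 2: the width function.} Define
\[
w(\theta)=\min_{\text{records}}\big\{|v|/A_{v,j}^2+\operatorname{dist}(\theta,v)\big\}.
\]
This is $1$-Lipschitz. A record with $v\ni\theta$ has $|v|\ge w(\theta)$ and $A_{v,j}/|v|\le(w(\theta)|v|)^{-1/2}$. The lengths of nodes decrease geometrically, and $\theta$ lies in at most three nodes of each length. So each inner sum in \eqref{decomp} is at most $C/w(\theta)$, and
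\[
\Delta_c\le C\sigma_ca/w(\theta_c).
\]
Moreover,
\begin{equation}\label{goal}
\int_0^1w^{-3}\le2\sum_{\text{records}}\frac{A_{v,j}^6}{|v|^2}.
\end{equation}

Now modify $w$ by (W1). If $\delta(\theta_c)\ge\frac29\sqrt a$, the bound above gives $\Delta_c\le C\rho_w(c)$. All scores have angles at distance at least $\frac29\sqrt a$ from $0$ and $1$. So if $\delta(\theta_c)<\frac29\sqrt a$, the classifier $\hat f_c$ is constant and $\Delta_c\le c\wedge\bar c\le C\rho_w(c)$.

It remains to show that the sum in \eqref{goal} has mean at most $C/a$.

\textbf{Step 3: $\E M_{v,j}\le C\sigma_v^2$ for all $v$ and $j$.} By symmetry, let the midpoint of $v$ be at most $1/2$. Then $M_{v,j}\le C\sigma_v^2+P[Yu_v]$.

Let $v_i=(0,\ell_i]$, with $\ell_0=1>\ell_1>\cdots$, be the left boundary nodes. The only parent of $v_{i+1}$ is $v_i$. So each $v_i$ receives weight at most once and is split at most once. Let $U_i$ be the weight it receives, with $U_0=1$ and $U_i=0$ if it receives none. Let $y_i=\E P[YU_i]$.

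Suppose $v_i$ is split in round $j$. Then $a_j\le10\ell_i^2$. Taking $f=1$ in the definition of the error gives $P[YU_{i+1}]\le C\ell_i^2+\varepsilon_{v_i,j}$. By \eqref{eps} and the bound $x\log(e+x'/x)\le C(x+\sqrt{xx'})$, the conditional mean of $\varepsilon_{v_i,j}$ is at most $C\ell_i^2+C\ell_i\sqrt{P[YU_i]}$. Jensen's inequality gives
\[
y_{i+1}\le C\ell_i^2+C\ell_i\sqrt{y_i}.
\]
Since $\ell_{i+1}\ge\frac23\ell_i$, induction gives $y_i\le C\ell_i^2$. This settles the case $v=v_i$.

Now let $v$ have left endpoint $\alpha>0$. A path that moves from $v_i$ to $v_i^+$ stays to the right of $\ell_i/4$. So every path to $v$ passes through the first $v_i$ with $\ell_i\le4\alpha$. For this $i$ we have $u_v\le U_i$, and hence $\E P[Yu_v]\le C\alpha^2\le C\sigma_v^2$.

\textbf{Step 4: the records with $j\ge2$.} We treat the two terms of \eqref{moment} separately. By Markov's inequality, $v$ is split with conditional probability at most $1\wedge(t_{v,j}/\tau_j)$. For $\tau\ge1$ we have $(1\wedge t/\tau)\log^6(e+t)\le Ct/\sqrt\tau$. Also $\sum_vt_{v,j}/|v|^2=1/a$. So the first term contributes at most $C/(a\sqrt{\tau_j})$ to $\E\sum_{v\text{ split}}(1+Z_{v,j})^6/|v|^2$.

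For the second term, Step 3 and $\log^6(e+x)\le C\sqrt{1+x}$ give $\E\log^6(e+M_{v,j}/a)\le C\sigma_v/\sqrt a$ when $|v|\ge\frac23\sqrt a$. Among the nodes of length $\ell$, the $i$-th from the nearer end of $[0,1]$ has $\sigma_v\ge i\ell/3$. So the sum of $|v|^4\sigma_v^{-5}$ over these nodes is at most $C/\ell$. Summing over lengths, for every $j\ge1$,
\begin{equation}\label{second}
\sum_{|v|\ge\frac23\sqrt{a\tau_j}}\frac{|v|^4}{\sigma_v^6}\,\E\log^6(e+M_{v,j}/a)\le\frac{C}{a\sqrt{\tau_j}}.
\end{equation}
Thus the records with $j\ge2$ contribute at most $Ca^{-1}\sum_jj^{24}\tau_j^{-1/2}\le C/a$ to the mean of \eqref{goal}.

\textbf{Step 5: the records with $j=1$.} Each such node is a child of a split node. So by Step 4, the sum of $|v|^{-2}$ over them has mean at most $C/a$. In view of \eqref{moment} and \eqref{second}, it remains to prove $\E\sum_vt_{v,1}^6/|v|^2\le C/a$.

For a random vector $x=(x_v)$, define the norm
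\[
\|x\|=\Big(a^{-5}\,\E\sum_vx_v^6|v|^{10}\Big)^{1/6}.
\]
With $m_j=(m_{v,j})_v$ we have $\|m_j\|^6=\E\sum_vm_{v,j}t_{v,j}^5$, and we must show $\|m_1\|\le C$. Write $m_{j-1}=x+x'$, where $x$ is the mass that stays on unsplit nodes in round $j$ and $x'$ is the mass that arrives from parents.

Suppose $t=t_{v,j}\ge2\tau_j$. Then $n_jm_{v,j}\ge t/(10j^2)\ge\sqrt t/10$. By Chernoff's bound, $v$ remains unsplit with conditional probability at most $e^{-\sqrt t/80}$. Since the masses sum to $1$, it follows that $\|x\|^6\le C\tau_j^5$.

A node has either at most two parents, each longer by the factor $3/2$, or one parent, longer by the factor $4/3$. We have $2^5(2/3)^{10}=(8/9)^5\ge(3/4)^{10}$. The sixth powers of the two masses sent by a parent $v$ sum to at most $m_{v,j}^6$. Hence $\|x'\|^6\le(8/9)^5\|m_j\|^6$, and
\[
\|m_{j-1}\|\le(8/9)^{5/6}\|m_j\|+C\tau_j^{5/6},\qquad\|m_J\|=a^{-5/6}.
\]
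Since $(8/9)^{J-1}\le a$ and $\tau_j$ grows polynomially, iterating gives $\|m_1\|\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{assouad}]
Give $x_{i,k}$ mass $m_k/d$. Let $\eta(x_{i,k})$ have angle $\alpha_k$ or $\beta_k$ according to independent fair bits. The staircase property makes all these distributions well specified.

Flipping the bit of $x_{i,k}$ gives two distributions with Hellinger affinity
\[
1-\frac{m_k}{d}\Big(1-\cos\frac{\pi(\beta_k-\alpha_k)}2\Big)\ge1-\frac{\pi^2}{32n}.
\]
Their $n$-fold products have affinity at least $1-\pi^2/32$. By Le Cam's inequality \cite[Lemma 2.3]{Tsy09}, the two error probabilities of any test sum to at least half the squared affinity, which exceeds $1/5$.

So for $\alpha_k<\theta_c<\beta_k$, the value $\hat f_c(x_{i,k})$ differs from the Bayes label with probability at least $1/10$. Sum over $i$, using \eqref{well} and \eqref{angle}.
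\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
By (W1) we may assume $w\le\sqrt a+\delta\le3/2$. Cut $[0,1]$ into cells on each of which $\int d\theta/w$ has the same value, lying in $[\frac18,\frac14]$. Let $I_k$ be the union of the $k$-th cell and its neighbours.

Since $|(\log w)'|\le1/w$ almost everywhere, $w$ varies by a factor of at most $e^{3/4}$ on $I_k$. So for $\theta$ in the $k$-th cell, the cells of $I_k$ all have length of order $w(\theta)$. Consequently $\sum_k|I_k|^{-2}\le C\int w^{-3}$, and $\theta$ is at distance at least $\kappa\,(w(\theta)\wedge\delta(\theta))$ from both ends of $I_k$.

Choose a residue modulo $3$ uniformly at random. The intervals $I_k$ with $k$ in that residue class have disjoint interiors. Give them the masses $m_k=\kappa a/(\Lambda(w)|I_k|^2)$, and put the remaining mass on the degenerate interval $[0,0]$. For small $\kappa$, Proposition~\ref{assouad} applies, because $d\ge V/3$. Regret is nonnegative for every residue, so
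\[
\E\Delta_c\ge\frac{\kappa\,\sigma_ca}{\Lambda(w)\,w(\theta_c)}\Big(1\wedge\frac{\delta(\theta_c)}{w(\theta_c)}\Big).
\]
As $w\le\sqrt a+\delta$, the last factor is at least $\kappa(1\wedge\sigma_c/\sqrt a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{measure}]
Theorem~\ref{upper} gives $\int\Delta_c^+d\gamma\le C\Lambda(w)\Psi(\gamma)$ for all $\gamma$ at once, and $\E\Lambda(w)\le C$. For the lower bound, integrate Theorem~\ref{lower} against $\gamma$ and take the supremum over $w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rates}]
By (W2) with $Q=[0,1]$, we have $\sup a/w\le2\sqrt{a\Lambda(w)}$. Also $\int(a/w)^3\le a^2\Lambda(w)$. The first bound gives the upper bound in (i). H\"older's inequality and interpolation between the two give the upper bound in (ii).

For the lower bound in (i), apply Proposition~\ref{assouad} with $K=1$, $d=V$, and the interval with centre $\theta_c$ and radius $\delta(\theta_c)\wedge\sqrt a/4$. For the lower bound in (ii), apply Theorem~\ref{lower} and convexity of the norm. Use $w\equiv a^{1/3}$ when $q\le3$, and $w=\sqrt a+|\theta-\frac12|$ when $q\ge3$. Both have $\Lambda(w)\le2$.

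Part (iii) follows from \eqref{proper}, part (i), and the identity $\int\Delta_c^+\,dc/(c\bar c)=\pi\int(\Delta_c^+/\sigma_c)\,d\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dimension}]
\textbf{Upper bound.} Fix $n$ and $\epsilon\ge a$. Cut the angles into cells $Q$ of length between $a/\epsilon$ and $2a/\epsilon$. By (W2),
\[
\sup_Q\frac aw\le\epsilon+2a\Big(\int_Qw^{-3}\Big)^{1/2}.
\]
Jensen's inequality and Theorem~\ref{upper} give $\sum_Q\big((\E\sup_Qa/w-\epsilon)^+\big)^2\le Ca$. Hence the set $\{c:\E\Delta_c^+>C\epsilon\}$ is covered by $Ca/\epsilon^2$ intervals of length $Ca/\epsilon$.

Take $n=2^k$ and $\epsilon=n^{-2/3}\sqrt k$. The total lengths of the covers are $O(k^{-3/2})$, and the Borel--Cantelli lemma gives the first claim.

Next take $\epsilon=n^{-\beta'}$ with $\beta<\beta'<1$. Every point of $E_\beta(P)$ lies in infinitely many of the covers. The $s$-th powers of the lengths in the $k$-th cover sum to $O(n^{2\beta'-1-s(1-\beta')})$. This is summable in $k$ for $s>(2\beta'-1)/(1-\beta')$. Let $\beta'$ decrease to $\beta$.

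\textbf{Lower bound.} Let $s=(2\beta-1)/(1-\beta)\in(0,1)$. In this part constants may depend on $s$. Put
\[
B_k=2^{k+k_0},\qquad N_k=B_1\cdots B_k,\qquad h_k=\tfrac14N_k^{-1/s},\qquad g_k=h_{k-1}/B_k,
\]
with $N_0=1$. Take $k_0\ge4$ so large that $h_k\le g_k/100$ for all $k\ge1$.

Let $X$ be uniform on $[0,1)$, with digit expansion $x=\sum_ki_k/N_k$, where $0\le i_k<B_k$. Attach an independent fair bit $\xi$ to every finite string of digits, including the empty one, and define
\[
\eta(x)=\tfrac14+\sum_{k\ge1}\big(i_k+\xi_{i_1\dots i_{k-1}}B_k/2\big)g_k .
\]
The terms after the $k$-th sum to at most $2h_k$, which is at most $g_k/50$ for $k\ge1$. So $\eta$ is nondecreasing with values in $[\frac14,\frac34]$, and the distribution is well specified.

Let $\mu$ be the law of $c=\frac14+\sum_kj_kg_k$, where the $j_k$ are independent and uniform on the integers in $[\frac58B_k,\frac78B_k)$. An interval of length $t\in(h_k,h_{k-1}]$ has $\mu$-measure at most
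\[
C(1+t/g_k)4^k/N_k\le C4^kt^s=t^{s-o(1)}.
\]
By the mass distribution principle \cite[Chapter 4]{Fal}, every set of positive $\mu$-measure has dimension at least $s$.

Given such a $c$ and the bits, define $i_k=j_k-\xi_{i_1\dots i_{k-1}}B_k/2$ recursively. Let $A_k$ be the set of $x$ whose first $k$ digits are $i_1,\dots,i_k$ and whose next digit lies in $[\frac12B_{k+1},\frac9{16}B_{k+1})$. It has mass $1/(16N_k)$ and does not depend on the bit $\xi^*=\xi_{i_1\dots i_k}$. On $A_k$ we have $\eta\le c-h_k/16$ if $\xi^*=0$, and $\eta\ge c+h_k/16$ if $\xi^*=1$.

Flipping $\xi^*$ changes $\eta$ by $h_k/2$ on a set of mass $1/N_k$. With $n_k=\lfloor N_k/h_k^2\rfloor$ examples, the two product measures have affinity at least $3/4$. Let $e_k(c,\xi)\in[0,1]$ be the probability that $\hat f_c(X)\ne\xi^*$, for $n_k$ training examples and $X$ uniform on $A_k$. By Le Cam's inequality, its mean over the bits is at least $1/8$. By \eqref{well}, at sample size $n_k$,
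\[
\E\Delta_c\ge\frac{e_kh_k}{256N_k}\ge\kappa\,e_k\,n_k^{-(1+s)/(2+s)}=\kappa\,e_k\,n_k^{-\beta}.
\]
By the reverse Fatou lemma, $\int\limsup_ke_k\,d\mu$ has mean at least $1/8$ over the bits. So for some choice of the bits, $\mu(E_\beta(P))>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{classes}]
The lower bounds follow from Proposition~\ref{assouad}, with intervals inside $[\frac14,\frac34]$. For (i), take $d=K=1$ and length $1/(2\sqrt n)$. For (ii), take $d=1$ and $K=\lfloor n^{1/3}\rfloor$ intervals of equal mass and length $\frac12\sqrt{K/n}$. For (iii), take $d=n$, $K=1$ and length $1/2$.

The upper bound in (ii) is Corollary~\ref{rates}(ii), and is trivial for $V>n$. We prove the upper bound in (i).

\textbf{The score.} Let $A=CV(\log n)/n$. Apply Lemma~\ref{net} with $\omega=1$ to half of the sample. With probability at least $1-C/n$, it gives $\F_0\subseteq\F$ with $\log|\F_0|\le nA$ such that every $f\in\F$ is within $A$ of $\F_0$ in $L_1(P)$.

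Let $\phi_c(p)$ be the probability that $p+U/n\ge c$, with $U$ uniform on $[0,1]$. Apply Lemma~\ref{forecast} to the other half, with equal weights on the tests $\lambda(f(x)-\phi_c(p))$. Here $f\in\F_0$, $c\in n^{-2}\mathbb Z\cap[0,1]$, and $\lambda$ ranges over the powers of $2$ in $[\frac1{16n},\frac18]$. With probability at least $1-1/n$, for all these parameters,
\[
P[(Y-\hat p)(f-\phi_c(\hat p))]\le2\lambda P[|f-\phi_c(\hat p)|]+CA/\lambda .
\]

Output $p'=\hat p+U/n$ and $\hat f_c=\ind{p'\ge c}$. Note that $(p'-c)(f-\hat f_c)=-|p'-c|\,|f-\hat f_c|$, and that $\phi_c$ is $n$-Lipschitz in $c$. Choose $\lambda\in(h/16,h/8]$, round $f$ and $c$, and enlarge the constant in $A$. We obtain, for all $f\in\F$, $c\in(0,1)$ and $h\in[1/n,1]$,
\begin{equation}\label{self}
R_c(\hat f_c)-R_c(f)\le A/h+P\big[(h-|p'-c|)\,|f-\hat f_c|\big].
\end{equation}

\textbf{Counting hard costs.} Fix $\epsilon\in[2A,1]$ and put $h=2A/\epsilon$. If $\Delta_c>\epsilon$, then for some $f_c\in\F$ the last term of \eqref{self} is at least $\epsilon/2$. Writing $\mu_c=P(|p'-c|\le h)$, this implies $\mu_c\ge1/n$ and, for every $L>0$,
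\begin{equation}\label{far}
P\big(f_c\ne\hat f_c,\ |p'-c|\ge(L+1)h\big)\le\mu_c/L .
\end{equation}
Divide these costs into $C\log n$ groups, within each of which $\mu_c$ varies by a factor of at most $2$.

Let $k=2T+2$ and $L=2k^2$. Suppose a group contains costs $c_1<\dots<c_k$ with gaps at least $(L+2)h$. Draw $x_i$ from the law of $X$ given $|p'-c_i|\le h$. By \eqref{far}, for $i\ne j$ we have $f_{c_j}(x_i)=\ind{i>j}$ except with probability $2/L$. By a union bound, some choice of the $x_i$ satisfies all these equalities. Then $f_{c_{2j-1}}(x_{2i})=\ind{i\ge j}$ for $i,j\le T+1$, which contradicts the definition of $T$.

So each group is covered by $k$ intervals of length $(L+2)h$. Hence $\{c:\Delta_c>\epsilon\}$ has measure at most $CT^3A(\log n)/\epsilon$. Integrating over $\epsilon$ gives $\int\Delta_c^+dc\le CT^3A\log^2n$. The failure events add at most $C/n$ to the mean.
\end{proof}

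\section{VC Dimension and Threshold Dimension}\label{vc}

We use two classical facts about a class of VC dimension $V$ \cite{BEHW}. First, it has at most $(e+eB/V)^V$ restrictions to any $B$ points. Second, given $B$ independent points, with probability at least $1-e^{-z}$ any two members that agree on them disagree with probability at most $C(V\log(e+B/V)+z)/B$.

\begin{lemma}\label{net}
Let $\omega:\X\times\{0,1\}\to[0,1]$. Retain each of $N$ independent examples with probability $\omega(X_i,Y_i)$, and let $S$ be the retained instances. Put $H=V\log(e+NP[\omega]/V)+z$. With probability at least $1-3e^{-z}$, the class $\F$ has at most $e^{CH}$ restrictions to $S$, and $P[\omega|f-g|]\le CH/N$ for all $f,g\in\F$ that agree on $S$.
\end{lemma}

\begin{proof}
The number $B$ of retained examples is binomial with mean $\mu=NP[\omega]$. Except with probability $e^{-z}$ we have $B\le2\mu+z$, which gives the first claim. The second claim is trivial if $\mu\le8(V+z)$. Otherwise $B\ge\mu/2$ except with probability $e^{-z}$. Given $B$, the retained examples are independent with law $\omega P/P[\omega]$. Apply the second fact above and multiply by $P[\omega]$.
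\end{proof}

The \emph{threshold dimension} $T$ is the largest integer for which there are points $x_1,\dots,x_T$ and functions $f_1,\dots,f_T\in\F$ with $f_j(x_i)=\ind{i\ge j}$. Such a configuration contains a $(1,T-1)$-staircase, and $V\le T$. By results of Shelah and Hodges, $T$ is finite if and only if the Littlestone dimension of $\F$ is finite; see \cite{ALMM}.

\end{document}
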